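\documentclass[12pt]{article}

\usepackage{amsmath,amssymb,amsthm,bm,booktabs,natbib}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}

\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}

\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\newcommand{\Abf}{\bm{A}}
\newcommand{\Bbf}{\bm{B}}
\newcommand{\Ibf}{\bm{I}}
\newcommand{\Vbf}{\bm{V}}
\newcommand{\Xbf}{\bm{X}}
\newcommand{\ebf}{\bm{e}}
\newcommand{\pbf}{\bm{p}}
\newcommand{\ubf}{\bm{u}}
\newcommand{\vbf}{\bm{v}}
\newcommand{\wbf}{\bm{w}}
\newcommand{\xbf}{\bm{x}}
\newcommand{\ybf}{\bm{y}}
\newcommand{\zbf}{\bm{z}}
\newcommand{\zerobf}{\mathbf{0}}
\newcommand{\betabf}{\bm{\beta}}
\newcommand{\sigmabf}{\bm{\sigma}}
\newcommand{\thetabf}{\bm{\theta}}
\newcommand{\Omegabf}{\bm{\Omega}}

\title{A Short Convergence Proof for the\\ Variance Components MM Algorithm}
\author{Claude}
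\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The minorization-maximization (MM) algorithm of Zhou, Hu, Zhou, and Lange fits a variance components model by a multiplicative update. This paper gives a short, self-contained proof of their global convergence theorem. The proof uses the Cauchy--Schwarz inequality twice, once to bound the gain in log-likelihood below by a sum of squares, and once to confine the iterates to a compact set. Both sets of hypotheses in the original theorem are handled together. Matrix convexity, perturbation of singular matrices, Schur's product theorem, and Ostrowski's theorem are not needed. An example shows that positivity of the iterates, which the original proof of the Karush--Kuhn--Tucker (KKT) conditions uses tacitly, cannot be dispensed with. As an extension, we combine the same two estimates with the {\L}ojasiewicz inequality to show that the iterates converge even when the fixed points are not isolated.
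\end{abstract}

\section{Introduction}

Variance components models attribute the variability of a response to several independent sources. Their likelihoods are not concave, and their maxima often lie on the boundary of the parameter space. A convergence proof for a fitting algorithm has to cope with both features.

Let $\ybf \in \mathbb{R}^n$ be the response and $\Vbf_1,\ldots,\Vbf_m$ known nonzero positive semidefinite matrices. Writing $\theta_i = \sigma_i^2$ for the variance components, the centered normal model has covariance $\Omegabf = \Omegabf(\thetabf) = \sum_{i=1}^m \theta_i \Vbf_i$ and log-likelihood
\begin{equation}
L(\thetabf) \;=\; -\frac12 \ln\det\Omegabf - \frac12\, \ybf^T \Omegabf^{-1}\ybf
\label{eqn:loglik}
\end{equation}
on the parameter space $\Theta = \{\thetabf \ge \zerobf : \Omegabf(\thetabf) \text{ is positive definite}\}$. Restricted maximum likelihood takes this form once the fixed effects are projected out. \citet{Zhou15} maximize \eqref{eqn:loglik} by an MM algorithm. Their Theorem~1 says that the iterates have limit points, that these are fixed by the algorithm, that the iterates converge if the fixed points form a discrete set, and that the limit of a convergent run is a KKT point. We cite their results by the numbering of the 2015 preprint.

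Their proof follows the classical pattern for MM algorithms, which is surveyed by \citet[Section~2.1]{Lange21}. One builds a surrogate, proves that $L$ is coercive, examines equality in the ascent property, shows that the steps tend to zero, and invokes Ostrowski's theorem that the limit set is connected. The general theory leaves the surrogate and the coercivity to be supplied, and most of the labor lies there. Coercivity is closely tied to the existence of the maximum likelihood estimate \citep{Demidenko99,Grzadziel14}. The same likelihood arises in sparse Bayesian learning, with rank-one components and a known positive noise variance that keeps $\Omegabf$ away from singularity. In that setting \citet{Balaji26} analyze a family of multiplicative updates through the same surrogate, and \citet{Ollila26} prove sufficient decrease inequalities for related damped updates. Multiplicative updates are also familiar in optimal design, where \citet{Yu10} establishes monotonicity and \citet{Zhao25} derives it from a matrix Cauchy--Schwarz inequality.

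Here we prove the theorem of \citet{Zhou15} directly from the update formula. Sections~\ref{sec:prelim}--\ref{sec:global} contain the whole proof, including the ascent property and the fact that the iteration is well defined. The extensions in Section~\ref{sec:ext} and the example in Section~\ref{sec:example} play no part in it.

\section{Preliminaries}
\label{sec:prelim}

\subsection*{Notation}

The $t$th iterate is $\thetabf^{(t)}$, and a limit point is the limit of a subsequence of iterates. The symbol $\preceq$ denotes the positive semidefinite order and $\|\cdot\|$ the Euclidean norm.

\subsection*{Two elementary inequalities}

A positive semidefinite matrix $\Vbf$ obeys the Cauchy--Schwarz inequality
\begin{equation}
(\ubf^T\Vbf\vbf)^2 \;\le\; (\ubf^T\Vbf\ubf)(\vbf^T\Vbf\vbf).
\label{eqn:cs}
\end{equation}
For $n\times n$ positive definite matrices $\Abf$ and $\Bbf$, summing $\ln\lambda\le\lambda-1$ over the eigenvalues of $\Abf^{-1/2}\Bbf\Abf^{-1/2}$ gives
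\begin{equation}
\ln\det\Bbf-\ln\det\Abf \;\le\; \tr(\Abf^{-1}\Bbf)-n.
\label{eqn:logdet}
\end{equation}

\section{Univariate response model}
\label{sec:model}

For $\thetabf\in\Theta$ put
\[
\ubf=\Omegabf^{-1}\ybf,\qquad
a_i=\tr(\Omegabf^{-1}\Vbf_i),\qquad
r_i=\sqrt{\ubf^T\Vbf_i\ubf/a_i}.
\]
The number $a_i$ is positive, being the trace of the nonzero positive semidefinite matrix $\Omegabf^{-1/2}\Vbf_i\Omegabf^{-1/2}$. Hence $a_i$ and $r_i$ are continuous on all of $\Theta$, including points with zero components. The algorithm of \citet{Zhou15} starts from a point $\thetabf^{(0)}$ with positive components and iterates $\thetabf^{(t+1)}=M(\thetabf^{(t)})$. In our notation its map and the score are
\begin{equation}
M(\thetabf)_i \;=\; \theta_i r_i,
\qquad\qquad
\frac{\partial}{\partial\theta_i}L(\thetabf) \;=\; \frac{a_i}{2}\,(r_i^2-1).
\label{eqn:update}
\end{equation}
We measure progress by the continuous function
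\[
G(\thetabf) \;=\; \frac12\sum_{i=1}^m a_i\theta_i\,(r_i-1)^2 ,
\]
which is nonnegative and vanishes exactly at the fixed points of $M$.

\begin{lemma}
\label{lem:gain}
If $\thetabf$ and $M(\thetabf)$ belong to $\Theta$, then $L(M(\thetabf))-L(\thetabf)\ge G(\thetabf)$.
\end{lemma}

\begin{proof}
Let $\Omegabf_+=\sum_i\theta_ir_i\Vbf_i$ be the updated covariance, $\vbf=\Omegabf_+^{-1}\ybf$, and $s=\tr(\Omegabf^{-1}\Omegabf_+)$. The definitions of $a_i$ and $r_i$ give
\[
\sum_i a_i\theta_i=n,\qquad
\sum_i a_i\theta_ir_i=s,\qquad
\sum_i a_i\theta_ir_i^2=\ybf^T\ubf ,
\]
so $2G(\thetabf)=n-2s+\ybf^T\ubf$. By \eqref{eqn:cs} and the arithmetic-geometric mean inequality,
\[
2\,\ubf^T\Vbf_i\vbf \;\le\; 2r_i\sqrt{a_i\,\vbf^T\Vbf_i\vbf} \;\le\; r_i\,(a_i+\vbf^T\Vbf_i\vbf).
\]
Multiplying by $\theta_i$ and summing yields $2\,\ybf^T\vbf\le s+\ybf^T\vbf$, that is, $\ybf^T\vbf\le s$. Together with \eqref{eqn:logdet}, this shows that
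\begin{align*}
2[L(M(\thetabf))-L(\thetabf)]
&= (\ln\det\Omegabf-\ln\det\Omegabf_+)+(\ybf^T\ubf-\ybf^T\vbf)\\
&\ge (n-s)+(\ybf^T\ubf-s) \;=\; 2G(\thetabf). \qedhere
\end{align*}
\end{proof}

The quantity $G$ equals the increase in the surrogate function of \citet{Zhou15}, so the bound is implicit in their minorization. The direct argument never inverts $\Vbf_i$ or divides by $\theta_i$ or $r_i$. Singular matrices and zero components therefore need no separate treatment.

\section{Global convergence of the MM algorithm}
\label{sec:global}

A point of $\Theta$ is a KKT point if each partial derivative of $L$ is nonpositive, and is zero when the corresponding component is positive. By \eqref{eqn:update}, the condition on component $i$ reads
\begin{equation}
r_i\le 1 \qquad\text{and}\qquad \theta_i(r_i-1)=0 .
\label{eqn:kkt}
\end{equation}
\citet{Zhou15} work under either of the following hypotheses.

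\begin{assumption}
\label{as:one}
Every $\Vbf_i$ is positive definite, and $\ybf\ne\zerobf$.
\end{assumption}

\begin{assumption}
\label{as:two}
The matrix $\Vbf_1$ is positive definite, and $\ybf$ lies outside the subspace $\mathcal H$ spanned by the columns of $\Vbf_2,\ldots,\Vbf_m$.
\end{assumption}

\noindent
They leave the condition $\ybf\neq\zerobf$ implicit. Without it the first update produces $\Omegabf=\zerobf$, and the algorithm cannot continue. All we need from either assumption is a vector $\wbf$ such that
\begin{equation}
\wbf^T\ybf=1 \qquad\text{and}\qquad \Vbf_i\wbf=\zerobf \ \text{ whenever $\Vbf_i$ is singular}.
\label{eqn:w}
\end{equation}
Take $\wbf=\pbf/\|\pbf\|^2$, where $\pbf=\ybf$ under Assumption~\ref{as:one} and $\pbf$ is the orthogonal projection of $\ybf$ onto $\mathcal H^\perp$ under Assumption~\ref{as:two}.

\begin{lemma}
\label{lem:compact}
Under condition \eqref{eqn:w}, the set $S=\{\thetabf\in\Theta: L(\thetabf)\ge\ell\}$ is compact for each real $\ell$.
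\end{lemma}

\begin{proof}
For small enough $c>0$ we have $c\,(\wbf^T\Vbf_i\wbf)\,\Ibf\preceq\Vbf_i$ for all $i$, because either the left side is zero or the right side is positive definite. Summing with weights $\theta_i$ shows that every eigenvalue $\lambda_k$ of $\Omegabf$ is at least $c\,\wbf^T\Omegabf\wbf$. Hence \eqref{eqn:cs} gives
\[
c \;=\; c\,(\wbf^T\Omegabf\ubf)^2
\;\le\; c\,(\wbf^T\Omegabf\wbf)(\ubf^T\Omegabf\ubf)
\;\le\; \lambda_k\,\ybf^T\Omegabf^{-1}\ybf .
\]
Dividing by $\lambda_k$ and averaging over $k$, we find that
\[
-2L(\thetabf)\;\ge\;\sum_{k=1}^n\Big(\ln\lambda_k+\frac{c}{n\lambda_k}\Big).
\]
Each summand is bounded below and tends to $\infty$ as $\lambda_k$ tends to $0$ or $\infty$. Thus for some $\epsilon>0$ the set $S$ lies in $K=\{\thetabf\ge\zerobf:\epsilon\Ibf\preceq\Omegabf\preceq\epsilon^{-1}\Ibf\}$. The set $K$ is closed, and it is bounded because $\theta_i\tr\Vbf_i\le n/\epsilon$. Since $L$ is continuous on $K$, the subset $S$ is compact.
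\end{proof}

\begin{theorem}[\citealp{Zhou15}]
\label{thm:main}
Under Assumption~\ref{as:one} or~\ref{as:two}, the iterates remain in $\Theta$ and have the following properties.
\begin{enumerate}
\item[(a)] They possess a limit point.
\item[(b)] All of their limit points lie in $\Theta$ and are fixed by $M$.
\item[(c)] They converge to a fixed point whenever the fixed points form a discrete set.
\item[(d)] If they converge, then the limit satisfies the KKT condition \eqref{eqn:kkt} for each $i$ such that $\theta_i^{(t)}>0$ for all $t$. This includes every $i$ with $\Vbf_i$ positive definite. Thus the limit is always a KKT point under Assumption~\ref{as:one}, and it is one under Assumption~\ref{as:two} when the iterates stay positive.
\end{enumerate}
\end{theorem}

\begin{proof}
If $\Vbf_i$ is positive definite, then $r_i>0$ on $\Theta$ because $\ubf\ne\zerobf$. This applies to $i=1$, so by induction $\thetabf^{(t)}\in\Theta$ and $\theta_i^{(t)}>0$ for all such $i$ and all $t$.

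(a) By Lemma~\ref{lem:gain}, the iterates stay in the compact set $S$ of Lemma~\ref{lem:compact} with $\ell=L(\thetabf^{(0)})$.

(b) Lemma~\ref{lem:gain} also gives $\sum_t G(\thetabf^{(t)})\le\max_S L-\ell<\infty$. Hence $G(\thetabf^{(t)})\to0$, and by continuity $G$ vanishes at every limit point.

(c) Let $\thetabf^*$ be a limit point and $B$ a closed ball around it that contains no other fixed point. The iterates lying in $B$ form a subsequence. By (b) its only limit point is $\thetabf^*$, so it converges to $\thetabf^*$. The successors of its terms then converge to $M(\thetabf^*)=\thetabf^*$ and so eventually lie in $B$. Thus from some time on, every iterate in $B$ is followed by another in $B$, and the subsequence contains a tail of the full sequence.

(d) Let $\thetabf^*$ be the limit. The ratios $\theta_i^{(t+1)}/\theta_i^{(t)}=r_i(\thetabf^{(t)})$ tend to $r_i(\thetabf^*)$. Since $\theta_i^{(t)}$ is positive and bounded, $r_i(\thetabf^*)\le1$. The equality in \eqref{eqn:kkt} is part (b).
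\end{proof}

The argument for (d) is essentially that of \citet{Zhou15}. Their statement does not mention positivity of the iterates, but their proof uses it, through the remark after their equation~(9) that a \emph{positive} component with a positive score must increase. Section~\ref{sec:example} shows that under Assumption~\ref{as:two} the KKT assertion is false without it. Trapping a sequence near an isolated limit point, as in (c), is a classical device; compare \citet{More83} and, for EM and MM algorithms, the convergence results of \citet{Vaida05}.

\section{Extensions}
\label{sec:ext}

The two lemmas also accommodate fixed effects and allow the discreteness hypothesis to be removed.

\subsection{Fixed effects}

Suppose the mean is $\Xbf\betabf$, with $\Xbf$ of full column rank. Each iteration now computes
\[
\betabf(\thetabf)=(\Xbf^T\Omegabf^{-1}\Xbf)^{-1}\Xbf^T\Omegabf^{-1}\ybf
\]
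and applies the update \eqref{eqn:update} with the residual $\ebf(\thetabf)=\ybf-\Xbf\betabf(\thetabf)$ in place of $\ybf$. Assume that $\Vbf_1$ is positive definite and that $\ybf$ lies outside the span of the columns of $\Xbf$ and of the singular $\Vbf_i$. Then \eqref{eqn:w} has a solution with $\Xbf^T\wbf=\zerobf$, so $\wbf^T\ebf(\thetabf)=1$ throughout $\Theta$.

Let $L$ denote the profile log-likelihood. Since $\ebf(\thetabf)$ is continuous, the proof of Lemma~\ref{lem:compact} is unchanged. Lemma~\ref{lem:gain} holds with the residual frozen at $\ebf(\thetabf)$, and refitting $\betabf$ can only add to the gain. The proof of Theorem~\ref{thm:main} therefore carries over. The score in $\betabf$ vanishes at $\betabf(\thetabf)$, so \eqref{eqn:kkt} still expresses the KKT conditions.

\subsection{Fixed points that are not isolated}

Discreteness is hard to check and can fail, for instance when two of the $\Vbf_i$ coincide. To remove it we use the gradient inequality of \citet{Loj63}: if $F$ is real analytic near $\zbf\in\mathbb{R}^m$, then there exist $C>0$ and $\gamma\in(0,1)$ such that
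\begin{equation}
|F(\xbf)-F(\zbf)|^{\gamma}\;\le\; C\,\|\nabla F(\xbf)\|
\label{eqn:loj}
\end{equation}
for all $\xbf$ in an open neighborhood of $\zbf$. The passage from \eqref{eqn:loj} to convergence follows \citet{Absil05} and \citet[Proposition~2.12]{Lange21}. The latter proposition requires surrogates with uniformly Lipschitz gradients, whereas the present surrogate has curvature $a_ir_i^2/\theta_i$ at the current iterate, which can blow up at the boundary. Differentiating with respect to the standard deviations avoids this obstacle.

\begin{theorem}
\label{thm:full}
Under Assumption~\ref{as:one} or~\ref{as:two}, $\sum_t\|\thetabf^{(t+1)}-\thetabf^{(t)}\|<\infty$. In particular, the iterates always converge.
\end{theorem}

\begin{proof}
The function $F(\sigmabf)=L(\sigma_1^2,\ldots,\sigma_m^2)$ is analytic on the open subset of $\mathbb{R}^m$ where $\sum_i\sigma_i^2\Vbf_i$ is positive definite. With $\sigma_i=\sqrt{\theta_i}$, equation \eqref{eqn:update} gives
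\[
\|\nabla F(\sigmabf)\|^2=\sum_i a_i^2\theta_i(r_i+1)^2(r_i-1)^2,
\qquad
\|M(\thetabf)-\thetabf\|^2=\sum_i\theta_i^2(r_i-1)^2 .
\]
The functions $a_i(r_i+1)^2$ and $\theta_i/a_i$ are bounded on the compact set $S$ containing the iterates. Hence both norms are at most $C_1\sqrt{G(\thetabf)}$ on $S$ for some $C_1>0$.

Put $L_\infty=\lim_tL(\thetabf^{(t)})$, $\delta_t=L_\infty-L(\thetabf^{(t)})$, and $G_t=G(\thetabf^{(t)})$. Lemma~\ref{lem:gain} says that $\delta_t-\delta_{t+1}\ge G_t$. If some $\delta_t=0$, then $G_t=0$ and the sequence is constant from then on. Suppose therefore that all $\delta_t>0$. On the compact set of limit points of $\sigmabf^{(t)}$ we have $F=L_\infty$. Cover this set by finitely many of the neighborhoods in \eqref{eqn:loj}, and let $\gamma$ and $C_2$ be the largest of their exponents and constants. For large $t$ the point $\sigmabf^{(t)}$ lies in one of them and $\delta_t\le1$, so $\delta_t^\gamma\le C_1C_2\sqrt{G_t}$. Concavity of $\delta\mapsto\delta^{1-\gamma}$ now yields
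\[
\frac{\delta_t^{1-\gamma}-\delta_{t+1}^{1-\gamma}}{1-\gamma}
\;\ge\;\frac{G_t}{\delta_t^{\gamma}}
\;\ge\;\frac{\sqrt{G_t}}{C_1C_2}
\;\ge\;\frac{\|\thetabf^{(t+1)}-\thetabf^{(t)}\|}{C_1^2C_2}.
\]
The left side telescopes when summed over $t$.
\end{proof}

\section{A numerical example}
\label{sec:example}

A single update can set a component to zero, and the limit can then violate the KKT conditions. Let $n=m=3$ and
\[
\ybf=(6,2,1)^T,\quad
\Vbf_1=\Ibf,\quad
\Vbf_2=\diag(1,0,0),\quad
\Vbf_3=\zbf\zbf^T,\quad
\zbf=(2,-3,0)^T .
\]
Assumption~\ref{as:two} holds because $\mathcal H$ consists of the vectors with last entry zero. At $\thetabf^{(0)}=(1,1,1)$ we have $\ubf=(3,2,1)^T$, which is orthogonal to $\zbf$. Thus $r_3=0$ there, and $\theta_3^{(t)}=0$ for all $t\ge1$. From then on the algorithm fits the model with components $\Vbf_1$ and $\Vbf_2$ alone, for which
\[
-2L=\ln(\theta_1+\theta_2)+\frac{36}{\theta_1+\theta_2}+2\ln\theta_1+\frac{5}{\theta_1}.
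\]
The first entry of $\ubf$ never vanishes, so $\theta_1^{(t)}$ and $\theta_2^{(t)}$ stay positive. The reduced model has exactly two fixed points, $(41/3,\,0)$ and $(5/2,\,67/2)$, and at the first of them $\partial L/\partial\theta_2>0$. Parts (c) and (d) of Theorem~\ref{thm:main}, applied to the reduced model, show that $\thetabf^{(t)}\to(5/2,\,67/2,\,0)$. At this limit $\zbf^T\ubf=-31/15$ and $a_3=167/45$, so
\[
\frac{\partial L}{\partial\theta_3}=\frac12\Big(\frac{961}{225}-\frac{167}{45}\Big)=\frac{7}{25}>0 .
\]
The limit is not a KKT point of the full model. The zeros on the diagonals of $\Vbf_2$ and $\Vbf_3$ are immaterial, since a generic rotation of $\mathbb{R}^3$ removes them and leaves the iterates unchanged.

\section{Discussion}

Table~\ref{tab:compare} matches the steps of the original proof with their replacements. The savings have three sources. The sum of squares $G$ delivers the ascent property and identifies the limit points at the same time. The vector $\wbf$ reduces coercivity under either assumption to the behavior of one scalar function. Finally, continuity of $M$ at an isolated fixed point is enough to capture the sequence, so nothing has to be proved about step lengths or connectedness.

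\begin{table}[ht]
\centering
\small
\begin{tabular}{p{0.17\textwidth}p{0.43\textwidth}p{0.29\textwidth}}
\toprule
Task & \citet{Zhou15} & Present proof\\
\midrule
Positive denominators & Schur's product theorem (Lemma~2, Proposition~1) & Positivity of a trace\\[4pt]
Ascent & Matrix convexity (Lemma~1), with a limiting argument for singular $\Vbf_i$ & Cauchy--Schwarz (Lemma~\ref{lem:gain})\\[4pt]
Compactness & Three cases, with reparameterizations and a block decomposition (Lemma~3) & Cauchy--Schwarz, one case (Lemma~\ref{lem:compact})\\[4pt]
Fixed points & Equality in the ascent property (Lemma~4) & Zeros of $G$\\[4pt]
Convergence & Vanishing steps (Lemma~5) and Ostrowski's theorem & Continuity of $M$\\
\bottomrule
\end{tabular}
\caption{Ingredients of the two proofs of Theorem~\ref{thm:main}. Both proofs use inequality \eqref{eqn:logdet} and treat the KKT conditions in the same way.}
\label{tab:compare}
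\end{table}

Theorems~\ref{thm:main} and~\ref{thm:full} together leave only one way for the algorithm to miss a KKT point, namely an iterate at which $\Vbf_i\Omegabf^{-1}\ybf=\zerobf$ for some singular $\Vbf_i$. It is therefore worth checking the sign of the final score of any component that has been set to zero during a run.

\end{document}
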